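\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathop{\sf E}}
\newcommand{\var}{\mathop{\sf Var}}
\newcommand{\Tsp}{T_{\rm sp}}

\title{Average Distance to the $j$ Nearest Nodes:\\
Near-Linear Time Estimates for Every Node and Every Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average distance from a node to its $j$ nearest nodes is a standard
outlier score, and is the objective of the 1-median problem with outliers.
For $j=n$ it is the inverse of closeness centrality, which Chechik, Cohen, and
Kaplan estimated for all nodes from one small weighted sample. We ask whether
near-linear time suffices for every $j$. The difficulty is that changing $j$
by one can change the answer by an arbitrary factor, so approximate counting
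is not enough.

We show that an undirected graph with $m$ edges of arbitrary positive lengths
can be preprocessed in $\tilde O(m\epsilon^{-2})$ time so that, for every node
and every $j$, this average is reported with relative error $\epsilon$ in
$\tilde O(\epsilon^{-1})$ time. In near-linear time we also approximate the
distance from each node to its $j$th nearest member of a target set within a
factor of $3$, the $J$th smallest pairwise distance within $2+\epsilon$, and
the sum of the $J$ smallest pairwise distances within $1+\epsilon$. All ranks
are exact. The constants $3$ and $2$ are optimal for near-linear time under
the Strong Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

Closeness centrality compares the nodes of a network by their average distance
to all other nodes. This average can be dominated by a few remote nodes, and
it says little about a node's own surroundings. A common remedy is to average
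over the $j$ nearest nodes only. The result is used as an outlier
score~\cite{AP}, is the first-power version of the distance to a
measure~\cite{CCM}, and is the cost of a facility that may leave all but $j$
clients unserved~\cite{CKMN}.

Formally, let $G=(V,E)$ be a connected undirected graph with $n$ nodes, $m$
edges of positive real length, and shortest-path distance $d$. Let
$X\subseteq V$ be a nonempty set of {\em targets}; the main case is $X=V$. For
$v\in V$, let $d_1(v)\le\dots\le d_{|X|}(v)$ be the distances from $v$ to the
targets. We work with the {\em trimmed sums}
$$W_j(v)=\sum_{i\le j}d_i(v)\ .$$

Chechik, Cohen, and Kaplan~\cite{CCK} showed that $O(\epsilon^{-2}\log n)$
single-source computations estimate the full sums $W_n(v)$ of all nodes with
relative error $\epsilon$. They present classification by average distance as
a complement to classification by nearest neighbors. The trimmed sums run from
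one of these to the other, which suggests the following question.

\begin{quote}
{\em Can $W_j(v)$ be estimated with small relative error, for all nodes and in
near-linear time, whatever the value of $j$?}
\end{quote}

We consider this question together with its natural companions.
\begin{itemize}
\item {\em Trimmed sums}: Preprocess $G$ so as to report $W_j(v)$ for any $v$
and $j$.
\item {\em Rank distances}: The same for $d_j(v)$.
\item {\em All-pairs versions}: Let $D_1\le\dots\le D_{|X|^2}$ be the distances
of the ordered pairs in $X\times X$. Given $J$, compute $D_J$ and
$\sum_{i\le J}D_i$.
\item {\em Point queries (metric space)}: Preprocess a set $X$ of points so as
to report $W_j(z)$ for any point $z$ of the space.
\end{itemize}

In all of these the rank is exact. Suppose that $v$ has either $j-1$ or $j$
targets at a negligible distance, and all others at distance $1$. Then
$W_j(v)$ is about $1$ in the first case and about $0$ in the second. An
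estimator must therefore count some neighborhoods exactly, and it has no time
to list them.

We write $\Tsp=m+n\log n$ for the cost of Dijkstra's algorithm, and
$x_+=\max\{x,0\}$. We assume $1/n\le\epsilon\le1$ and unit-cost arithmetic.
Resource bounds hold in expectation, and $\tilde O$ hides powers of $\log n$.
{\em With high probability} (w.h.p.) means with probability at least
$1-n^{-c}$, for a constant $c$ of our choice.

\subsection*{Previous work}

The $j$ nearest neighbors of all nodes can be listed in $O(j\Tsp)$
time~\cite{HP}. At the other end, $j=n$, near-linear time estimates were given
by Cohen, Delling, Pajor, and Werneck~\cite{CDPW} and improved in~\cite{CCK}.
Weighted samples that preserve trimmed sums are known as robust coresets. The
general constructions have size at least the number $n-j$ of
outliers~\cite{HJLW,JL}, and Fang, Huang, and Yang~\cite{FHY} removed this
term for the geometric median when $j\ge3n/4$. A sample shared by all nodes
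cannot be small for all $j$: if the graph consists of $n/j$ far-apart clusters
of size $j$, it must meet each of them. So at $j=\sqrt n$, both listing
neighbors and searching from a shared sample cost about $\sqrt n$
single-source computations.

Cohen's all-distances sketches~\cite{C97,C14} give each node its own sample,
and estimate all neighborhood sizes with small relative error in near-linear
time. They answer rank queries with $j$ replaced by $(1\pm\epsilon)j$; see
also~\cite{BC}. By the example above, this gives no bound on the relative
error in $W_j(v)$ or $d_j(v)$. Sparse neighborhood covers~\cite{ABCP}, built
at every distance scale, do respect the rank, since they place each ball in a
cluster of known size. In near-linear time they lose a factor $O(\log n)$ in
distance.

In Euclidean space of fixed dimension, exact ranks were handled by Har-Peled
and Kumar~\cite{HK} for nearest neighbor distances and their sums, and by
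Har-Peled and Raichel~\cite{HR} for pairwise distances. For general graphs and
general ranks, we know of no earlier near-linear time algorithm that achieves
even a constant factor.

\subsection*{Contributions and overview}

We start from a standard variational formula (see, e.g.,~\cite{OT}):
\begin{equation}\label{dual:eq}
W_j(v)=\max_{t\ge0}\,\bigl(jt-\Phi_v(t)\bigr),\qquad\text{where}\quad
\Phi_v(t)=\sum_{u\in X}\bigl(t-d(v,u)\bigr)_+\ .
\end{equation}
Sketches estimate $\Phi_v(t)$ with small relative error. That does not help,
because the two terms in~\eqref{dual:eq} can nearly cancel. Our main technical
result (Lemma~\ref{main:lem}) reduces the error to a small fraction of
$$\Psi_v(t)=\sum_{u\in X}\min\bigl\{d(v,u),\,(t-d(v,u))_+\bigr\}\ .$$
A target very close to $v$ contributes almost $t$ to $\Phi_v(t)$, but almost
nothing to the error.

To achieve this we partition the graph into the Voronoi cells of a random set.
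Within the cell of $v$ we sum over {\em all} targets, using paths through the
center of the cell, and we sample only to correct for the detour. The targets
outside the cell get a separate sample, in which the cell cannot crowd them
out. For a suitable partition the detour is short and the outside targets are
far from $v$, and each node can recognize such a partition. Summing distances
through a nearby node is the pivoting idea of~\cite{CDPW}, and the center acts
as a local version of the well positioned node of~\cite{CCK}.

Section~\ref{build:sec} constructs the samples, Section~\ref{est:sec} gives
the estimators, and Section~\ref{correct:sec} proves the next two theorems.

\begin{theorem}\label{sums:thm}
A graph can be preprocessed in $O(\epsilon^{-2}\Tsp\log^3n)$ time so that a
query $(v,j)$ is answered in $O(\epsilon^{-1}\log^2n)$ time by an estimate
$\hat W_j(v)$. With high probability,
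$$|\hat W_j(v)-W_j(v)|\le\epsilon W_j(v)\qquad
\text{for all $v\in V$ and $1\le j\le|X|$.}$$
\end{theorem}

\begin{theorem}\label{rank:thm}
A graph can be preprocessed in $O(\Tsp\log^2n)$ time so that a query $(v,j)$
is answered in $O(\log n)$ time by an estimate $\hat d_j(v)$. With high
probability, $d_j(v)\le\hat d_j(v)\le3d_j(v)$ for all $v$ and $j$. For a
single $j$, preprocessing takes $O(\Tsp\log n)$ time.
\end{theorem}

For pairwise distances, a different partition improves the factor $3$ to
$2+\epsilon$ (Section~\ref{pairs:sec}).

\begin{theorem}\label{pairs:thm}
Given $J$, we can compute with high probability
\begin{itemize}
\item a number between $D_J$ and $(2+\epsilon)D_J$, in time
$O(\Tsp\log^2n\cdot\log(\epsilon^{-1}\log n))$;
\item an estimate of $\sum_{i\le J}D_i$ with relative error at most
$\epsilon$, in time $O(\epsilon^{-2}\Tsp\log^3n)$.
\end{itemize}
\end{theorem}

In a metric space we count distance computations, and a factor $n/j$ per query
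is unavoidable (Section~\ref{metric:sec}).

\begin{theorem}\label{metric:thm}
Given $j$, a set $X$ of $n$ points in a metric space can be preprocessed with
$O((n^2/j)\log n)$ distance computations. For any query point $z$, another
$O((n/j)\epsilon^{-2}\log n)$ distance computations then give $W_j(z)$ with
relative error at most $\epsilon$, with high probability.
\end{theorem}

None of these bounds depends on the range of the edge lengths. At the largest
rank, the factors $3$ and $2$ follow from one or two searches, and are known
to be conditionally optimal (Section~\ref{hard:sec}). Our results show that
the same factors are attainable at every rank. For the full sums, the
estimator of~\cite{CCK} remains preferable: it is unbiased and saves two
logarithmic factors. We have not tried to optimize constants.

\section{Constructing the samples}\label{build:sec}

\paragraph*{Sketch weights}
Let $Y\subseteq X$. Give each node of $Y$ two independent {\em keys},
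exponentially distributed with mean $1$. For a node $v$, list $Y$ by
increasing distance from $v$, breaking ties by node index. Call $u\in Y$ a
{\em record} of $v$ if one of its keys is smaller than the corresponding key
of every earlier node. Let $\tau$ be the smallest first key plus the smallest
second key among the nodes before $u$, with $\tau=\infty$ if there are none.
Put
$$\omega_v^Y(u)=\begin{cases}1/(1-e^{-\tau})&\text{if $u$ is a record of $v$,}\\
0&\text{otherwise.}\end{cases}$$
This is an all-distances sketch with historic inverse probability
weights~\cite{C14}. Each node has $O(\log n)$ records in expectation, and
pruned Dijkstra searches find the records of all nodes, with their distances,
in $O(\Tsp\log n)$ time~\cite{C97,C14}. The minima that define $\tau$ are
attained at records, so we obtain the weights as well.

\paragraph*{Outside weights}
Suppose that every node has a label. The {\em cell} $P(v)$ is the set of
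targets with the same label as $v$. Color each label $0$ or $1$ by an
independent fair coin, let $X_0$ and $X_1$ be the targets of the two colors,
and compute sketch weights for both sets. For a node $v$ of color $\sigma$,
put
$$\omega_v^{\rm out}(u)=\begin{cases}2\,\omega_v^{X_{1-\sigma}}(u)&
\text{if }u\in X_{1-\sigma},\\0&\text{otherwise.}\end{cases}$$
These weights vanish on $P(v)$.

\paragraph*{Base sets}
A {\em base set of rate $q$} is a set $A$ that contains each target
independently with probability $q$. If $A\ne\emptyset$, we label each node $v$
by its {\em pivot} $c(v)$, a nearest node of $A$, and define
$$a(v)=d(v,c(v)),\qquad b(v)=\min\{d(v,u): u\in V,\ c(u)\ne c(v)\}\ ,$$
where $\min\emptyset=\infty$. One multi-source search computes $c$ and $a$. A
second computes $b$: delete the edges whose ends have different pivots,
initialize each node with the length of its shortest deleted edge, and run
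Dijkstra's algorithm.

Algorithm~\ref{build:alg} combines these ingredients. Its parameters are an
accuracy $\eta\in(0,1]$ with $\eta=\Omega(1/n)$, and an odd integer
$R=\Theta(\log n)$ with a sufficiently large constant. For each $1\le j\le n$,
one of the rates it uses satisfies $1/8<qj\le1/4$. We call it the
{\em rate for $j$}.

\begin{algorithm}[h]
\caption{Compute base sets and weighted samples}\label{build:alg}
\DontPrintSemicolon
\KwIn{Graph $G$, targets $X$, accuracy $\eta$}
$k\gets\lceil(28/\eta)^2\rceil$\;
\ForEach{rate $q\in\{\frac14,\frac18,\dots\}$ with $q\ge\frac1{8n}$, and each
of $R$ repetitions}{
  Draw a base set $A$ of rate $q$\;
  \If{$A\ne\emptyset$}{
    Compute $c(v)$, $a(v)$, $b(v)$ for all $v$, and sort each cell by
    $a(\cdot)$\;
    Compute $k$ independent copies of the weights $\omega^X$ and
    $\omega^{\rm out}$\;
    \ForEach{node $v$}{
      $\omega_v\gets$ the average of the copies of $\omega_v^X$ on $P(v)$, and
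      of $\omega_v^{\rm out}$ on $X\setminus P(v)$\;
    }
  }
}
\end{algorithm}

\paragraph*{Running time and sample size}
There are $O(\log^2n)$ base sets. We store only nonzero weights, of which each
node has $O(k\log n)$ per base set. The total time is
$O(\eta^{-2}\Tsp\log^3n)$. Without the weights, a base set costs $O(\Tsp)$.

\section{Estimation}\label{est:sec}

\subsection{Rank distances}

This estimator does not use the weights. Given $(v,j)$, consider the $R$ base
sets of the rate for $j$. We let $\hat d_j(v)$ be the smallest of the following
candidates:
\begin{enumerate}
\item[(i)] the median of the $R$ values $a(v)$, where an empty base set gives
$\infty$;
\item[(ii)] for each nonempty base set with $|P(v)|\ge j$, the sum of $a(v)$
and the $j$th smallest value of $a(u)$ over $u\in P(v)$.
\end{enumerate}
Since the cells are sorted, this takes $O(\log n)$ time.

\subsection{Trimmed sums}\label{estsum:sec}

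Fix a nonempty base set $A$. For $u\in P(v)$ let $\delta(v,u)=a(v)+a(u)$ be
the length of the route through the pivot, and for other targets let
$\delta(v,u)=\infty$. The estimate of $\Phi_v(t)$ from $A$ is
\begin{equation}\label{est:eq}
\hat\Phi_v^A(t)=\sum_{u\in P(v)}\bigl(t-\delta(v,u)\bigr)_+
+\sum_{u\in X}\omega_v(u)
\Bigl[\bigl(t-d(v,u)\bigr)_+-\bigl(t-\delta(v,u)\bigr)_+\Bigr]\ .
\end{equation}
Call $A$ {\em usable} for $(v,t)$ if $4b(v)+2a(v)\ge t$. Among the usable base
sets of all rates, select the $\rho=\lfloor R/320\rfloor$ with the smallest
$a(v)$, breaking ties in a fixed order. We let $\hat\Phi_v(t)$ be the median
of their estimates, or $0$ if fewer than $\rho$ are usable.

The first sum in~\eqref{est:eq} is evaluated by a binary search in the sorted
cell, using prefix sums. The second is a piecewise linear function of $t$ with
at most two breakpoints per nonzero weight. We sort these breakpoints in
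advance, within the time bound of Algorithm~\ref{build:alg}. Then
\eqref{est:eq} takes $O(\log n)$ time and $\hat\Phi_v(t)$ takes $O(\log^2n)$.

For $r\ge0$ define the grid
$\Gamma(r)=\{i\eta r/3: i=0,1,\dots,\lfloor3/\eta\rfloor\}$. To answer a query
$(v,j)$, we obtain $r=\hat d_j(v)$ from a second, independent family of base
sets, and return
$$\hat W_j(v)=\max_{t\in\Gamma(r)}\bigl(jt-\hat\Phi_v(t)\bigr)\ .$$

\section{Correctness}\label{correct:sec}

Section~\ref{rankproof:sec} treats rank distances.
Sections~\ref{var:sec} and~\ref{good:sec} bound the error of $\hat\Phi_v(t)$,
and Section~\ref{finish:sec} converts this into a bound for trimmed sums. We
begin with two facts about base sets. Let $B(v,s)=\{u\in X:d(v,u)\le s\}$.

\begin{lemma}\label{cell:lem}
If $A$ has exactly one node in $B(v,s)$, then $2b(v)+a(v)>s$.
\end{lemma}
\begin{proof}
That node is $c(v)$. If $c(u)\ne c(v)$, then
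$$s<d(v,c(u))\le d(v,u)+d(u,c(u))\le d(v,u)+d(u,c(v))\le2d(v,u)+a(v)\ .$$
Take the minimum over such $u$.
\end{proof}

\begin{lemma}\label{isolate:lem}
Let $Y\subseteq Z\subseteq X$ and $q\le1/4$ satisfy $q|Y|\ge1/16$ and
$q|Z|\le2$. With probability at least $1/160$, a base set of rate $q$ has
exactly one node in $Z$, and this node is in $Y$.
\end{lemma}
\begin{proof}
The probability is
$q|Y|(1-q)^{|Z|-1}\ge\frac1{16}(1-q)^{2/q}\ge\frac1{16}(3/4)^8>\frac1{160}$.
\end{proof}

\subsection{Rank distances}\label{rankproof:sec}

\begin{proof}[Proof of Theorem~\ref{rank:thm}]
Fix $(v,j)$. Let $r=d_j(v)$ and let $q$ be the rate for $j$.

By the triangle inequality, there are $j$ targets whose distance from $v$ is
at most any given candidate of type (ii). These candidates are therefore at
least $r$. Fewer than $j$ targets are strictly closer to $v$ than $r$, so
$\Pr[a(v)<r]\le qj\le1/4$. By Hoeffding's inequality, candidate (i) is at
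least $r$ w.h.p.

For the upper bound let $Z=B(v,3r)$. If $q|Z|>2$, then
$\Pr[a(v)>3r]\le e^{-2}<1/4$, and candidate (i) is at most $3r$ w.h.p.
Otherwise Lemma~\ref{isolate:lem} applies with $Y=B(v,r)$. So w.h.p.\ one of
the $R$ base sets has exactly one node in $Z$ and has $a(v)\le r$. For this
set Lemma~\ref{cell:lem} gives $b(v)>r$, and hence $Y\subseteq P(v)$. Each
$u\in Y$ has $a(u)=d(u,c(v))\le2r$, and $|Y|\ge j$. The corresponding
candidate of type (ii) is at most $3r$.

A union bound over the at most $n^2$ queries completes the proof. A single $j$
needs only one rate.
\end{proof}

\subsection{Variance of the weights}\label{var:sec}

The first lemma is the standard analysis of sketch weights~\cite{C14}. We
include the proof of the form that we need.

\begin{lemma}\label{sketch:lem}
Let $h\ge0$ be nonincreasing, and let $0\le g(u)\le h(d(v,u))$ for all
$u\in Y$. Then $\sum_{u\in Y}\omega_v^Y(u)g(u)$ has mean $\sum_{u\in Y}g(u)$
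and variance at most $\frac12\bigl(\sum_{u\in Y}h(d(v,u))\bigr)^2$.
\end{lemma}
\begin{proof}
Let $u_i$ be the $i$th node in the list of $v$, and put $h_i=h(d(v,u_i))$.
Given the keys of $u_1,\dots,u_{i-1}$, the node $u_i$ is a record with
probability $1-e^{-\tau}$. Its weight therefore has conditional mean $1$, and
so it is uncorrelated with the earlier weights. Its conditional variance is
$1/(e^\tau-1)\le1/\tau$.

The weight of $u_1$ is constant. For $i\ge2$, $\tau$ is a sum of two
independent exponential variables of rate $i-1$, so
$\E[1/\tau]=\int_0^\infty(i-1)^2e^{-(i-1)x}\,dx=i-1$. The total variance is at
most
$$\sum_i(i-1)h_i^2\le\sum_{i'<i}h_{i'}h_i\le\frac12\Bigl(\sum_ih_i\Bigr)^2\ .$$
\end{proof}

\begin{lemma}\label{out:lem}
Fix the labels. Let $h\ge0$ be nonincreasing and let
$H=\sum_{u\in X\setminus P(v)}h(d(v,u))$. Then
$\hat H=\sum_u\omega_v^{\rm out}(u)h(d(v,u))$ has mean $H$ and variance at
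most $2H^2$.
\end{lemma}
\begin{proof}
Let $H'$ be the part of $H$ that comes from targets whose color differs from
that of $v$. Then $0\le H'\le H$ and $\E[H']=H/2$. Given the colors,
Lemma~\ref{sketch:lem} shows that $\hat H$ has mean $2H'$ and second moment at
most $4\cdot\frac32H'^2\le6HH'$. Hence $\E[\hat H]=H$ and
$\E[\hat H^2]\le3H^2$.
\end{proof}

\subsection{Good base sets}\label{good:sec}

Fix $v$ and $t\ge0$, and write $\Psi=\Psi_v(t)$ and $Z=B(v,t/2)$. Note that
\begin{equation}\label{psi:eq}
\Psi=\sum_{u\in Z}d(v,u)+\sum_{u\in X\setminus Z}\bigl(t-d(v,u)\bigr)_+\ .
\end{equation}
Call a nonempty base set {\em good} if it is usable and $a(v)|Z|\le2\Psi$.

\begin{lemma}\label{good:lem}
For a fixed good base set $A$, we have
$\Pr\bigl[|\hat\Phi_v^A(t)-\Phi_v(t)|>\eta\Psi\bigr]\le1/4$.
\end{lemma}
\begin{proof}
The estimate is an average of $k$ independent copies. We analyze one copy,
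splitting the second sum of~\eqref{est:eq} into its parts inside and outside
$P(v)$. Let $g(u)$ be the expression in brackets.

For $u\in P(v)$, the triangle inequality gives
$d(v,u)\le\delta(v,u)\le d(v,u)+2a(v)$. Hence
\begin{equation}\label{residual:eq}
0\le g(u)\le h(d(v,u)),\qquad\text{where}\quad h(x)=\min\{2a(v),(t-x)_+\}\ .
\end{equation}
The function $h$ is nonincreasing, and by~\eqref{psi:eq},
$$\sum_{u\in X}h(d(v,u))\le2a(v)|Z|+\Psi\le5\Psi\ .$$
Apply Lemma~\ref{sketch:lem} with $Y=X$ and with $g$ replaced by $0$ off the
cell. The inside part is unbiased and has standard deviation at most
$5\Psi/\sqrt2$.

For $u\in X\setminus P(v)$ we have $g(u)=(t-d(v,u))_+$ and $d(v,u)\ge b(v)$.
Since $A$ is usable, $t\le4d(v,u)+2a(v)$, and so $g(u)\le3d(v,u)+2a(v)$. Using
this bound for the targets in $Z$, we get from~\eqref{psi:eq} that
$$\sum_{u\in X\setminus P(v)}g(u)\le3\Psi+2a(v)|Z|\le7\Psi\ .$$
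By Lemma~\ref{out:lem}, the outside part is unbiased and has standard
deviation at most $7\sqrt2\,\Psi$.

One copy thus has mean $\Phi_v(t)$ and standard deviation at most
$(5/\sqrt2+7\sqrt2)\Psi\le14\Psi$. The average of $k$ copies has standard
deviation at most $\eta\Psi/2$, and Chebyshev's inequality applies.
\end{proof}

\begin{lemma}\label{main:lem}
For each fixed $v$ and $t\ge0$, with high probability
$|\hat\Phi_v(t)-\Phi_v(t)|\le\eta\,\Psi_v(t)$.
\end{lemma}
\begin{proof}
We first show that at some rate, a base set is good with probability at least
$1/160$. If $Z=\emptyset$, every nonempty base set has $a(v)>t/2$ and is good,
so the rate $1/4$ will do. Otherwise take the rate for $|Z|$, and let $Y$
consist of the $\lceil|Z|/2\rceil$ targets nearest to $v$. By
Lemma~\ref{isolate:lem}, with probability at least $1/160$ the base set has
exactly one node in $Z$, and that node is in $Y$. The set is then usable by
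Lemma~\ref{cell:lem}. Moreover, at least $|Z|/2$ nodes of $Z$ are at distance
at least $a(v)$ from $v$, so $\Psi\ge a(v)|Z|/2$ by~\eqref{psi:eq}. The set is
therefore good.

By the Chernoff bound, w.h.p.\ at least $\rho$ base sets are good. In that
case all $\rho$ selected sets are good, because a usable set whose $a(v)$ is
at most that of a good set is itself good. The selection depends only on the
base sets. Given these, the selected estimates are independent and each
satisfies Lemma~\ref{good:lem}. By Hoeffding's inequality, their median errs
by more than $\eta\Psi$ with probability at most $e^{-\rho/8}$.
\end{proof}

\subsection{From thresholds to ranks}\label{finish:sec}

We state the last step for an arbitrary list of numbers, since we will use it
three times.

\begin{lemma}\label{dual:lem}
Let $0\le x_1\le\dots\le x_N$, let $1\le j\le N$, and let $x_j\le r\le3x_j$.
Put
$$W=\sum_{i\le j}x_i,\qquad\Phi(t)=\sum_i(t-x_i)_+,\qquad
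\Lambda(t)=\sum_{i>j}(t-x_i)_+\ .$$
Suppose that for all $t\in\Gamma(r)$,
\begin{equation}\label{need:eq}
|\hat\Phi(t)-\Phi(t)|\le\eta\,(W+\Lambda(t))\ .
\end{equation}
Then $(1-2\eta)W\le\max_{t\in\Gamma(r)}(jt-\hat\Phi(t))\le(1+\eta)W$.
Condition~\eqref{need:eq} holds whenever the error is at most
$\eta\sum_i\min\{x_i,(t-x_i)_+\}$.
\end{lemma}
\begin{proof}
We have $jt-\Phi(t)=\sum_{i\le j}\min\{x_i,t\}-\Lambda(t)$. So at every grid
point,
$$jt-\hat\Phi(t)\le W-\Lambda(t)+\eta(W+\Lambda(t))\le(1+\eta)W\ .$$
The spacing of the grid is $\eta r/3\le\eta x_j$, so some grid point satisfies
$(1-\eta)x_j\le t\le x_j$. There $\Lambda(t)=0$, and
$\min\{x_i,t\}\ge(1-\eta)x_i$ for all $i\le j$. Hence
$jt-\hat\Phi(t)\ge(1-2\eta)W$. For the last claim, bound the $i$th minimum by
$x_i$ when $i\le j$ and by $(t-x_i)_+$ when $i>j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sums:thm}]
Take $\eta=\epsilon/2$. Condition on the family of base sets that determines
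the values $\hat d_j(v)$. By Theorem~\ref{rank:thm}, w.h.p.\ they all lie in
$[d_j(v),3d_j(v)]$. The grids are now fixed, and they involve $O(n^3)$ pairs
$(v,t)$. With high probability, Lemma~\ref{main:lem} holds for all these
pairs. Apply Lemma~\ref{dual:lem} with $x_i=d_i(v)$. The time bounds were
shown in Sections~\ref{build:sec} and~\ref{estsum:sec}.
\end{proof}

\section{All-pairs ranks and sums}\label{pairs:sec}

Let $C(r)$ be the number of ordered pairs of targets at distance at most $r$.
We show how to compute a number between $C(r)$ and $C(2r)$, even when the two
are equal. As before, we count exactly within cells and sample across cells.
The partition is that of Calinescu, Karloff, and Rabani~\cite{CKR} with a
fixed radius, whose fast computation in graphs appears in~\cite{MS}. We charge
separated pairs to open triangles, in the spirit of~\cite{ACN}.

\begin{lemma}\label{count:lem}
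Given $r$, we can compute in $O(\Tsp\log^2n)$ time a number that with high
probability lies between $C(r)$ and $C(2r)$.
\end{lemma}
\begin{proof}
Write $B_v=B(v,r)$ and $M=C(2r)-C(r)$. Give the targets random keys, and label
each target $v$ by the node of smallest key in $B_v$. That node is a record of
$v$, so the labels take $O(\Tsp\log n)$ time. Other nodes get a dummy label.

Two targets with the same label are at distance at most $2r$. The number $I$
of ordered pairs with equal labels is the sum of the squared cell sizes, and
we compute it exactly. Let $U=C(2r)-I$ be the number of pairs at distance at
most $2r$ with different labels.

Targets $u$ and $v$ get different labels only if the smallest key in
$B_u\cup B_v$ lies outside $B_u\cap B_v$. Counting the $M$ pairs at distance
more than $r$ separately, and using symmetry, we obtain
$$\E[U]\le M+\sum_{v\in X}\sum_{u\in B_v}
\frac{|B_u\setminus B_v|+|B_v\setminus B_u|}{|B_u\cup B_v|}
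\le M+2\sum_{v\in X}\frac1{|B_v|}\sum_{u\in B_v}|B_u\setminus B_v|\ .$$
For $u\in B_v$ we have $B_u\setminus B_v\subseteq B(v,2r)\setminus B_v$. The
sizes of these annuli sum to $M$, so $\E[U]\le3M$. By Markov's inequality,
$U\le30M$ with probability at least $0.9$.

Fix the labels, and apply Lemma~\ref{out:lem} with $h$ the indicator of
$[0,2r]$. Summing over $v\in X$ gives an unbiased estimate of $U$. Its
standard deviation is at most $\sqrt2\,U$, since standard deviations are
subadditive. The average $\hat U$ of a constant number of independent copies
satisfies $|\hat U-U|\le U/60$ with probability at least $0.9$. When both
events occur,
$$C(2r)=I+U\ \ge\ I+\tfrac{59}{60}\hat U\ \ge\ I+U-\tfrac{U}{30}\ \ge\
C(2r)-M=C(r)\ .$$
We return the median of $I+\frac{59}{60}\hat U$ over $O(\log n)$ independent
repetitions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pairs:thm}]
If $J\le|X|$, both answers are $0$. Otherwise use Kruskal's algorithm to find
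the smallest $\lambda$ such that the edges of length at most $\lambda$ connect
at least $J$ ordered pairs of targets. Then $0<\lambda\le D_J\le n\lambda$.

If Lemma~\ref{count:lem} returns at least $J$ for a radius $r$, then
$D_J\le2r$. If it returns less, then $D_J>r$. Let
$r_i=(\lambda/2)(1+\epsilon/2)^i$. We perform a binary search that maintains
indices $l<l'$ with $r_l<D_J\le2r_{l'}$, starting from $l=0$ and the first
$l'$ with $r_{l'}\ge n\lambda$. After $O(\log(\epsilon^{-1}\log n))$ steps we
have $l'=l+1$. Then $D_J\le2r_{l'}=(2+\epsilon)r_l<(2+\epsilon)D_J$, which
proves the first claim.

For the second, use the first with $\epsilon=1$ to get $r\in[D_J,3D_J]$. Run
Algorithm~\ref{build:alg} independently, with $\eta=\epsilon/2$. For
$t\in\Gamma(r)$ put $\hat\Phi(t)=\sum_{v\in X}\hat\Phi_v(t)$. By
Lemma~\ref{main:lem}, w.h.p.\ its error is at most
$$\eta\sum_{v\in X}\Psi_v(t)=\eta\sum_i\min\{D_i,(t-D_i)_+\}\ .$$
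Apply Lemma~\ref{dual:lem} with $x_i=D_i$ and $j=J$.
\end{proof}

\section{Point queries (metric space)}\label{metric:sec}

Here we compute the distances from each pivot to all of $X$, so the whole set
can serve as one cell.

\begin{proof}[Proof of Theorem~\ref{metric:thm}]
Let $\eta=\epsilon/2$ and $\theta=\eta/6$, and let $K$ be a large constant.
Draw a base set $A$ of rate $\min\{1,K\log n/j\}$, and compute all distances
from $A$ to $X$. Independently, draw a sample $S\subseteq X$ at rate
$p=\min\{1,K\theta^{-2}\log n/j\}$.

For a query $z$, compute its distances to $A\cup S$. Let $c$ be the nearest
point of $A$, and put $a=d(z,c)$ and $W=W_j(z)$. With high probability
$a\le d_{\lceil j/2\rceil}(z)$. In that case $aj\le2W$, and $r=a+d_j(c)$
satisfies $d_j(z)\le r\le d_j(z)+2a\le3d_j(z)$.

For $t\in\Gamma(r)$ let $g(u)=(t-d(z,u))_+-(t-a-d(c,u))_+$, and estimate
$\Phi_z(t)$ by
$$\sum_{u\in X}(t-a-d(c,u))_++\frac1p\sum_{u\in S}g(u)\ .$$
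The estimate is unbiased, and it is exact if $a=0$ or $p=1$. As
in~\eqref{residual:eq}, $0\le g(u)\le\min\{2a,(t-d(z,u))_+\}$. So
$\mu=\sum_{u\in X}g(u)$ is at most $2aj+\Lambda(t)$, with $\Lambda$ as in
Lemma~\ref{dual:lem}. In the remaining case the random terms are independent
and lie in $[0,2a/p]$. By Bernstein's inequality, the error exceeds
$\theta(\mu+aj)$ with probability at most $2\exp(-3\theta^2pj/16)$. Thus
w.h.p., at every grid point the error is at most
$$\theta\,(3aj+\Lambda(t))\le\eta\,(W+\Lambda(t))\ ,$$
and Lemma~\ref{dual:lem} applies.
\end{proof}

To see that $\Omega(n/j)$ distance computations per query are needed for
$\epsilon<1/3$, let all distances within $X$ be $2$. Let $z$ be at distance
$2$ from all of $X$, except possibly for a random set of $j$ points at
distance $1$. Then $W_j(z)$ is $2j$ or $j$, and telling which requires finding
one of these points.

\section{Hardness of Better Guarantees}\label{hard:sec}

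We assume the Strong Exponential Time Hypothesis (SETH) for randomized
algorithms. It implies that for every integer $\ell\ge2$, each of the
following tasks takes $m^{1+1/(\ell-1)-o(1)}$ time on unweighted undirected
graphs:
\begin{itemize}
\item given node sets $S$ and $T$, to decide whether
$\max_{s\in S,\,u\in T}d(s,u)$ is at most $\ell$ or at least $3\ell-2$
\cite[Theorems 5 and 7]{BRSVW};
\item to approximate the diameter within a constant factor smaller than
$2-1/\ell$~\cite{DLV}.
\end{itemize}
With $X=T$ and $j=|T|$, the first quantity is $\max_{s\in S}d_j(s)$. (A
disconnected instance can be connected by edges of length $3\ell$.) With
$X=V$, the diameter is $D_{n^2}$. Letting $\ell$ grow, we see that neither the
$3$ in Theorem~\ref{rank:thm} nor the $2$ in Theorem~\ref{pairs:thm} can be
replaced by a smaller constant in $m^{1+o(1)}$ time.

Symmetry of the distances is also essential.

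\begin{lemma}
Assume SETH, and let $\gamma,\zeta>0$ be constants. On strongly connected
directed graphs with $X=V$, no $O(m^{2-\zeta})$ time algorithm approximates,
for a given $j$, all the outgoing sums $W_j(v)$ within a factor $n^\gamma$.
\end{lemma}
\begin{proof}
Let $Q_1,Q_2$ be sets of $N$ vectors in $\{0,1\}^s$, where
$s=\lceil\log^2N\rceil$. Under SETH, deciding whether some $x\in Q_1$ is
orthogonal to some $y\in Q_2$ takes $N^{2-o(1)}$ time~\cite{Wil}. Append to
each $x$ its complement and to each $y$ a block of $s$ zeros. Inner products
are unchanged, and each $x$ now has exactly $s$ ones.

Create a node for each vector and each coordinate. Add an arc $x\to i$ of
length $1$ when $x_i=1$, and an arc $i\to y$ of length $1$ when $y_i=1$. Add a
hub with arcs of length $L$ to and from every other node. The graph has
$\tilde O(N)$ arcs. Put $j=1+s+N$.

If $x$ is orthogonal to no $y$, then $j$ nodes are within distance $2$ of $x$,
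and $W_j(x)\le2j$. Otherwise $x$ reaches fewer than $j$ nodes without using
the hub, and $W_j(x)\ge L$. For $L>2jn^{2\gamma}$, the approximation separates
the two cases.
\end{proof}

\section{Extensions and Comments}

\subsection{The 1-median with outliers}
Given $j$, the node that minimizes $\hat W_j(v)$ has cost within a factor
$(1+\epsilon)/(1-\epsilon)$ of $\min_vW_j(v)$. This approximates the 1-median
with exactly $|X|-j$ outliers. After one preprocessing step, each choice of
$j$ takes $O(n\epsilon^{-1}\log^2n)$ time.

\subsection{Other rank weights}
If $w_1\ge w_2\ge\dots\ge w_{|X|+1}=0$, then
$\sum_iw_id_i(v)=\sum_j(w_j-w_{j+1})W_j(v)$ is a nonnegative combination of
trimmed sums. We obtain it with relative error $\epsilon$, using one query per
distinct weight. We can also trim at both ends. For $i<j$ we have
$W_j(v)-W_i(v)\ge(1-i/j)W_j(v)$, so the difference of the two estimates has
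relative error at most $2\epsilon j/(j-i)$. In particular, the interquartile
mean distance of every node can be estimated in near-linear time.

\subsection{Neighborhood sizes}
Given $v$ and $r\ge0$, a binary search finds a $j$ with
$\hat d_j(v)\le3r<\hat d_{j+1}(v)$, where $\hat d_0(v)=0$ and
$\hat d_{|X|+1}(v)=\infty$. By Theorem~\ref{rank:thm},
$$|B(v,r)|\le j\le|B(v,3r)|\ .$$
All-distances sketches are exact in the radius and approximate in the count.
This estimate is the other way around, and it equals $|B(v,r)|$ whenever the
two balls coincide.

\section{Conclusion}

Although no small shared sample captures the trimmed sums, they can all be
estimated at nearly the cost of the full sums. An exact count is needed only
for a group of targets that is well separated from the rest. A random Voronoi
partition keeps such a group in one cell, where it is counted once on behalf
of all nodes.

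Two questions remain. The lower bound of $3$ for rank distances uses a proper
subset of targets. For $X=V$ the bound from eccentricities is only
$2$~\cite{BRSVW}, and we do not know the right constant. We also do not know
whether, for a single $j$, trimmed sums can be estimated in
$O(\epsilon^{-2}\Tsp\log n)$ time, as they can for $j=n$.

\begin{thebibliography}{99}\small

\bibitem{ACN} N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent
information: Ranking and clustering. {\em J. ACM}, 2008.

\bibitem{AP} F. Angiulli and C. Pizzuti. Fast outlier detection in high
dimensional spaces. In {\em PKDD}, 2002.

\bibitem{ABCP} B. Awerbuch, B. Berger, L. Cowen, and D. Peleg. Near-linear
time construction of sparse neighborhood covers. {\em SIAM J. Comput.}, 1998.

\bibitem{BRSVW} A. Backurs, L. Roditty, G. Segal, V. Vassilevska Williams, and
N. Wein. Towards tight approximation bounds for graph diameter and
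eccentricities. In {\em STOC}, 2018. arXiv:1808.08494.

\bibitem{BC} E. Buchnik and E. Cohen. Reverse ranking by graph structure:
Model and scalable algorithms. In {\em SIGMETRICS}, 2016. arXiv:1506.02386.

\bibitem{CKR} G. Calinescu, H. Karloff, and Y. Rabani. Approximation
algorithms for the 0-extension problem. In {\em SODA}, 2001.

\bibitem{CKMN} M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan.
Algorithms for facility location problems with outliers. In {\em SODA}, 2001.

\bibitem{CCM} F. Chazal, D. Cohen-Steiner, and Q. M\'erigot. Geometric
inference for probability measures. {\em Found. Comput. Math.}, 2011.

\bibitem{CCK} S. Chechik, E. Cohen, and H. Kaplan. Average distance queries
through weighted samples in graphs and metric spaces: High scalability with
tight statistical guarantees. In {\em APPROX/RANDOM}, 2015. arXiv:1503.08528.

\bibitem{C97} E. Cohen. Size-estimation framework with applications to
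transitive closure and reachability. {\em J. Comput. System Sci.}, 1997.

\bibitem{C14} E. Cohen. All-distances sketches, revisited: HIP estimators for
massive graphs analysis. In {\em PODS}, 2014. arXiv:1306.3284.

\bibitem{CDPW} E. Cohen, D. Delling, T. Pajor, and R. F. Werneck. Computing
classic closeness centrality, at scale. In {\em COSN}, 2014. arXiv:1409.0035.

\bibitem{DLV} M. Dalirrooyfard, R. Li, and V. Vassilevska Williams. Hardness
of approximate diameter: Now for undirected graphs. In {\em FOCS}, 2021.

\bibitem{FHY} Z. Fang, L. Huang, and R. Yang. Coreset for robust geometric
median: Eliminating size dependency on outliers. In {\em NeurIPS}, 2025.

\bibitem{HP} S. Har-Peled. Computing the $k$ nearest-neighbors for all
vertices via Dijkstra. arXiv:1607.07818, 2016.

\bibitem{HK} S. Har-Peled and N. Kumar. Down the rabbit hole: Robust proximity
search and density estimation in sublinear space. {\em SIAM J. Comput.}, 2014.

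\bibitem{HR} S. Har-Peled and B. Raichel. Net and prune: A linear time
algorithm for Euclidean distance problems. {\em J. ACM}, 2015.

\bibitem{HJLW} L. Huang, S. H.-C. Jiang, J. Lou, and X. Wu. Near-optimal
coresets for robust clustering. In {\em ICLR}, 2023.

\bibitem{JL} S. H.-C. Jiang and J. Lou. Coresets for robust clustering via
black-box reductions to vanilla case. arXiv:2502.07669, 2025.

\bibitem{MS} M. Mendel and C. Schwob. Fast C-K-R partitions of sparse graphs.
arXiv:0809.1902, 2008.

\bibitem{OT} W. Ogryczak and A. Tamir. Minimizing the sum of the $k$ largest
functions in linear time. {\em Inform. Process. Lett.}, 2003.

\bibitem{Wil} R. Williams. A new algorithm for optimal 2-constraint
satisfaction and its implications. {\em Theoret. Comput. Sci.}, 2005.

\end{thebibliography}
\end{document}
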